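\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Optimal Byzantine-resilient Convergence in Every Dimension\\
for Oblivious Robots with Known Scheduling and Movement Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $n$ oblivious robots without common axes \emph{converges} if its correct members approach one point, although up to $f$ robots behave arbitrarily. Bouzid, Potop-Butucaru and Tixeuil solved this problem on a line for $n>2f$ under full synchrony and for $n>3f$ under a $k$-bounded scheduler, and asked what happens in higher dimensions. Their algorithm is \emph{cautious}: it never leaves the convex hull of the correct robots. In $\R^d$, cautious algorithms need $n>(d+1)f$ and $n>(d+2)f$, respectively.

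We prove that the two thresholds of the line hold in every dimension, provided that the robots know $k$ and the distance $\delta$ that they can travel before being stopped (the latter is not needed if moves are never interrupted). Our main algorithm is deterministic and converges for $n>3f$ in the $k$-bounded CORDA model, at a rate independent of $n$, $f$ and $d$. Under full synchrony, $n>2f$ robots that know $\delta$ gather exactly. Both bounds are optimal among all deterministic algorithms.

We also prove that this knowledge cannot be dropped in the plane, when local coordinate systems and their units may change between cycles. If either $k$ or a finite $\delta$ is unknown and the robots share no unit of length, convergence under bounded schedulers is impossible for $3f<n\le(17f-7)/5$. If a finite $\delta$ is unknown, it is impossible under full synchrony for $2f<n\le(21f-3)/10$.
\end{abstract}

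\section{Introduction}

A swarm of simple robots must often come together before it can do anything else. The task is harder when the robots have no memory, no names and no compass, and when some of them are controlled by an adversary. A correct robot then has only one snapshot from which to decide where to go, and it cannot tell which parts of the snapshot to trust.

Such robots are usually studied in the ATOM model~\cite{SY99} or in the CORDA model~\cite{Pre01}. In both, a robot repeatedly looks, computes a destination and moves. These cycles are indivisible in ATOM, and may overlap arbitrarily in CORDA. \emph{Gathering} asks the correct robots to meet at a point in finite time, and \emph{convergence} asks them to tend to a common point. We are interested in the least number $n$ of robots for which convergence is possible when $f$ of them are Byzantine.

\paragraph{Related works}
Cohen and Peleg~\cite{CP05} showed that moving to the center of gravity gives convergence despite crashes. Agmon and Peleg~\cite{AP06} gathered $n>3f$ fully synchronous robots in the plane despite $f$ Byzantine ones. Under bounded schedulers, a single Byzantine robot can make deterministic gathering impossible~\cite{IBTW11}. For round-robin scheduling with uninterrupted moves, Frei, Sudo and Wada~\cite{FSW26} recently obtained gathering in the plane when $n\ge 4f^2$.

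Our starting point is the paper of Bouzid, Potop-Butucaru and Tixeuil~\cite{BPT09a}. They adapt the approximate agreement technique of Dolev \emph{et al.}~\cite{DLPSW86} to robots on a line. They obtain convergence for $n>2f$ in the fully synchronous ATOM model and for $n>3f$ in the $k$-bounded ATOM model, with matching lower bounds for cautious algorithms. They leave three questions open: higher dimensions, non-cautious algorithms, and CORDA. On the line, they later extended the bound $n>3f$ to $k$-bounded CORDA~\cite{BPT09b,BPT10}, and treated unbounded schedulers with $n>5f$~\cite{BPT09c}. Auger \emph{et al.}~\cite{ABCTU13} certified versions of the lower bounds $2f$ and $3f$ that do not assume cautiousness. Swarms with shared coordinates are considered in~\cite{ADKKOW23}.

In $\R^d$, methods that stay in the convex hull of the correct values have a resilience that decreases with $d$. This is so for message passing, where asynchronous approximate agreement needs $n>(d+2)f$~\cite{MHVG15}, and for multi-agent algorithms based on Tverberg points or centerpoints~\cite{PH17,ASLK22}. Smallest enclosing balls have recently been used as a weaker validity condition~\cite{CMMS26} and as a measure of progress~\cite{Mel26,MS26}. The closest of these works is that of Milentijevi\'c and Schmid~\cite{MS26}. They give coordinate-free approximate agreement in every dimension, for $n>3f$ in synchronous systems and $n>4f$ in asynchronous ones. Like them, we work with balls that contain $n-f$ points and we track the radius of the correct points. Their protocols use numbered rounds and broadcast primitives that prevent a faulty process from showing different values to different processes. Oblivious robots have neither: Byzantine robots can relocate between any two observations, and one correct robot may move $k$ times as often as another.

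\paragraph{Our contributions}
Let $\delta$ be the distance that a robot can travel before the scheduler may stop it. Moves are \emph{rigid} if $\delta=\infty$.
\begin{enumerate}
\item If the robots know $k$, and either know $\delta$ or have rigid moves, then $n>3f$ robots converge in $\R^d$, for every $d$, in the $k$-bounded CORDA model (Theorem~\ref{thm:main}). The radius of the correct robots drops from $\rho_0$ to $\epsilon$ within $2^{O(k)}(1+\rho_0/\delta+\log(\rho_0/\epsilon))$ epochs. The bound $n>3f$ is optimal. Cautious algorithms need $n>(d+2)f$, so giving up cautiousness strictly improves resilience for every $d\ge2$.
\item If the robots know $\delta$ or have rigid moves, then $n>2f$ fully synchronous robots gather in $\R^d$ (Theorem~\ref{thm:fsync}). This is optimal too.
\item Without this knowledge, both thresholds of~\cite{BPT09a} fail in the plane for all deterministic algorithms, when local coordinate systems and their units may change between cycles (Theorem~\ref{thm:plane}). The lower bounds rise from $3f$ to $3.4f-O(1)$ and from $2f$ to $2.1f-O(1)$.
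\end{enumerate}
The algorithm of~\cite{BPT09a} uses neither $k$ nor $\delta$, so our positive results assume more than it does. The third item shows that no extension to the plane with the same resilience can simply dispense with these assumptions. The constants in the first item are very large. It is a result on solvability, and we make no claim of practical speed.

\paragraph{Outline}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:conditions} gives the conditions for convergence that we use, and Section~\ref{sec:lower} proves the lower bounds. The algorithms are presented and proved in Section~\ref{sec:algorithm}, which does not depend on Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:model}

The network consists of $n$ points in Euclidean space $\R^d$. At most $f\ge1$ of them are Byzantine, the others are \emph{correct}, and $f$ is known. We write $m=n-f$ and assume $m\ge2$. Correct robots are anonymous, keep nothing from one cycle to the next, and run the same deterministic algorithm. As in~\cite{BPT09a}, they see all robots and can count the robots at each point.

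We write $B(o,R)$ for the closed ball with center $o$ and radius $R\ge0$, and $x_+=\max(x,0)$. The radius of the smallest ball containing the correct robots at time $t$ is denoted by $\rho(t)$. It changes by at most $x$ when every correct robot moves by at most $x$. We use the standard fact that the center of the smallest ball enclosing a finite set is a convex combination of the points of the set that lie on its boundary.

\subsection{System model}

Each correct robot performs infinitely many cycles, finitely many in any bounded time. A cycle has three actions.
\begin{itemize}
\item \emph{Look.} The robot obtains the multiset of all $n$ positions at one instant, in a local frame centered at itself. As in~\cite{ABCTU13,FSW26}, the adversary chooses the orientation, handedness and unit of this frame at every Look.
\item \emph{Compute.} The robot derives a destination from this snapshot.
\item \emph{Move.} The robot advances continuously along the segment to its destination. The adversary may stop it early, but only after it has covered a distance $\delta\in(0,\infty]$.
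\end{itemize}
Moves are \emph{rigid} if $\delta=\infty$ and \emph{non-rigid} otherwise. The robots \emph{know $\delta$} if each Look also returns $\delta$ in the local unit. For finite $\delta$ this gives them a common unit of length, but no common direction. For $\delta=\infty$ it gives them no such unit.

In the CORDA model, the adversary chooses the timing of all actions, and all robots are initially idle. The ATOM model is the special case in which time is divided into rounds, and the robots activated in a round look simultaneously and end their moves within that round. It is \emph{fully synchronous} if all robots are activated in every round. A scheduler is \emph{$k$-bounded} if strictly between two consecutive Looks of a correct robot, and before its first Look, no other correct robot performs more than $k$ Looks. In particular, the fully synchronous scheduler is $1$-bounded. The robots \emph{know $k$} if the algorithm may depend on $k$. The adversary may place the Byzantine robots anywhere at any time.

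\subsection{The Byzantine Convergence Problem}

\begin{definition}[Byzantine Convergence]
\label{def:conv}
An execution \emph{converges} if the positions of all correct robots tend to one point of $\R^d$. An algorithm converges in a model if all its executions in that model converge, from every initial configuration.
\end{definition}

This is the specification used in~\cite{ABCTU13}. It implies the one in~\cite{BPT09a}, which asks that the distances between correct robots tend to zero.

\section{Necessary and sufficient conditions for convergence}
\label{sec:conditions}

In~\cite{BPT09a}, convergence follows from two properties: the algorithm is shrinking and it is cautious. We replace cautiousness by a bound on the distance travelled, and then show why it has to be replaced.

\subsection{A sufficient condition}

Let $t_0=0$. Let $t_{j+1}$ be the first time by which every correct robot has completed a cycle whose Look occurred at or after $t_j$. The interval $[t_j,t_{j+1}]$ is \emph{epoch $j$}, and we write $\rho_j=\rho(t_j)$.

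\begin{lem}
\label{lem:sufficient}
Let $\zeta>0$ and $0<\xi<1$. Suppose that in every epoch $j$ each correct robot travels at most $\zeta\min(\rho_j,\delta)$, and that $\rho_{j+1}\le\rho_j-\xi\min(\rho_j,\delta)$. Then the execution converges. Moreover, if $0<\epsilon<\rho_0$, then $\rho_j\le\epsilon$ for all $j\ge2+(\rho_0/\delta+\ln(\rho_0/\epsilon))/\xi$.
\end{lem}

\begin{proof}
While $\rho_j>\delta$, it decreases by at least $\xi\delta$ per epoch. Afterwards it is multiplied by at most $1-\xi$ per epoch. This gives the bound on $j$, and $\rho_j\to0$. Each correct robot travels at most $(\zeta/\xi)\sum_j(\rho_j-\rho_{j+1})\le\zeta\rho_0/\xi$ in total, so it has a limit. These limits coincide because $\rho_j\to0$.
\end{proof}

\subsection{Necessary conditions}

In all the executions that we construct, colocated correct robots that are activated together receive the same frame, so they compute the same destination. Moves are not interrupted unless we say so. The next two lemmas hold whether or not the robots know $k$ and $\delta$.

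\begin{lem}
\label{lem:stay}
Suppose that an algorithm converges in all fully synchronous executions with uninterrupted moves. Then a robot never moves when its position is occupied by at least $m$ robots.
\end{lem}

\begin{proof}
Suppose that it moves in some such configuration, with some frame. Put $m$ correct robots at that position. In every round, let the $f$ Byzantine robots complete a translate of the configuration, and use the same axes and unit. The correct robots move by the same nonzero vector in every round, so they have no limit.
\end{proof}

An algorithm is \emph{cautious} if every destination lies in the convex hull of the positions of the correct robots at the corresponding Look. The next lemma transposes the simplex argument of~\cite{MHVG15} to robots.

\begin{lem}
\label{lem:cautious}
A cautious algorithm needs $n>(d+1)f$ to converge in the fully synchronous ATOM model, and $n>(d+2)f$ to converge in the $1$-bounded ATOM model.
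\end{lem}

\begin{proof}
Suppose that a robot at $p$ sees an affinely independent set $V$ of occupied points, each point other than $p$ holding at most $f$ robots. For any $v\in V\setminus\{p\}$, the robots at $v$ may be the Byzantine ones. A cautious destination therefore lies in $\bigcap_{v\ne p}\mathrm{conv}(V\setminus\{v\})=\{p\}$.

If $n\le(d+1)f$, put all robots on the vertices of a simplex, at most $f$ on each, with correct robots on at least two vertices. No correct robot moves. If $n\le(d+2)f$, place the $m\le(d+1)f$ correct robots in this way. Activate the occupied vertices in turn, with the Byzantine robots always at the activated vertex. Again no correct robot moves.
\end{proof}

\section{Lower bounds for Byzantine-resilient convergence}
\label{sec:lower}

\subsection{Robots that know $k$ and $\delta$}

The following bounds are essentially those of~\cite{BPT09a,ABCTU13}. We include the short argument to show that it is unaffected by the dimension and by what the robots know.

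\begin{lem}
\label{lem:basic}
Even with rigid moves or known $\delta$, no algorithm converges for $n\le2f$ in the fully synchronous ATOM model, or for $n\le3f$ in the $1$-bounded ATOM model.
\end{lem}

\begin{proof}
Put $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ correct robots at two distinct points. If $n\le2f$, then $n\ge2m$, so the Byzantine robots can raise both multiplicities to at least $m$. If $n\le3f$, each group has at least $m-f$ members. Activate the groups alternately, with all Byzantine robots at the activated group. In both cases Lemma~\ref{lem:stay} shows that no correct robot ever moves.
\end{proof}

\subsection{Robots in the plane that lack this knowledge}

In the rest of this section, $d=2$ and a Look returns only the snapshot. The \emph{possible destinations} of a robot in a configuration are those that it computes for the various frames. Any similarity of the plane, including a reflection, maps possible destinations to possible destinations.

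We show that every convergent algorithm can be forced to make certain moves. We then combine these moves to drive the correct robots apart. Split $m$ correct robots into groups $A$, $B$, $C$ of positive sizes $n_A\le n_C$ and $n_B$. Each group occupies one point, denoted by $a$, $b$, $c$ respectively. These points may coincide.

\begin{definition}[Steerable Algorithm]
An algorithm is \emph{steerable} for these sizes if there is $\alpha\in(0,1)$ such that the following hold for all $a,b,c$.
\begin{itemize}
\item \textbf{Pull.} Let $(p,q)$ be one of $(c,a)$, $(a,c)$, $(b,c)$, with $p\ne q$. For some placement of the Byzantine robots, the robots at $p$ have a possible destination $p'$ with $|p'-q|\le(1-\alpha)|p-q|$.
\item \textbf{Push.} Let $c\ne b$, and let $\nu$ be a unit vector orthogonal to $c-b$. For some placement of the Byzantine robots, the robots at $c$ have a possible destination $c'$ with $\ip{c'-c}{\nu}\ge2\alpha|c-b|$.
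\end{itemize}
\end{definition}

Each property persists when $\alpha$ decreases, so they can be proved separately. Call $a$ a \emph{$\tau$-blocker} of $(c,b,\nu)$ if, with the groups at $a,b,c$ and the other $f$ robots placed anywhere, every possible destination $c'$ from $c$ satisfies $\ip{c'-c}{\nu}<\tau|c-b|$. If Push fails for every $\alpha$, then for every $\tau>0$ some triple $(c,b,\nu)$ has a $\tau$-blocker. All such triples are similar, so in that case \emph{every} triple has a $\tau$-blocker.

\begin{lem}
\label{lem:steer-ss}
Let $3f<n\le(17f-7)/5$. An algorithm that converges in all $1$-bounded ATOM executions with uninterrupted moves is steerable for
\[
n_A=\lceil m/2\rceil-f,\qquad n_B=f-n_A,\qquad n_C=m-f.
\]
\end{lem}

\begin{proof}
We have $m>2f$ and $\lceil m/2\rceil+\lceil m/3\rceil\le(5m+7)/6\le2f$. Hence $n_C\ge\lceil m/2\rceil$ and $n_B\ge\lceil m/3\rceil>f/2$, so that $1\le n_A\le n_B$.

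\emph{Pull.} One of the two groups involved is $C$. Placing the Byzantine robots with the other group puts at least $\lceil m/2\rceil$ robots at both $p$ and $q$. Suppose that Pull fails for every $\alpha$. Then for each $j\ge1$ there is a configuration with at least $\lceil m/2\rceil$ robots at each of two points $p\ne q$, in which every possible destination from $p$ is farther than $(1-2^{-j-1})|p-q|$ from $q$.

Consider another execution, with two correct groups of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ that start at distinct points and are activated alternately. In round $j$, the Byzantine robots complete a similar copy of the $j$th configuration, with the activated group at $p$ and the other group at $q$. The distance between the groups stays above half its initial value, a contradiction.

\emph{Push.} Suppose that Push fails for every $\alpha$. Consider an execution with three correct groups of sizes $\lfloor m/3\rfloor$ or $\lceil m/3\rceil$, which form a nondegenerate triangle and are activated in turn. In round $j\ge1$, let $c$ be the activated vertex and let $b,b'$ be the other two. Let $\nu$ be the unit normal of the line $cb$ that points toward $b'$, and let $\nu'$ be the unit normal of $cb'$ that points toward $b$. The Byzantine robots complete the following configuration:
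\begin{itemize}
\item $n_C$ robots at $c$, and $n_B$ robots at each of $b$ and $b'$;
\item $n_A$ robots at a $\tau$-blocker of $(c,b,\nu)$, and $n_A$ robots at a $\tau$-blocker of $(c,b',\nu')$.
\end{itemize}
It has $n_C+2f=n$ robots. Write the destination as $c'=c+x(b-c)+x'(b'-c)$. The two blockers give
\[
x'\ip{b'-c}{\nu}<\tau|c-b|,\qquad x\ip{b-c}{\nu'}<\tau|c-b'|.
\]
Choose $\tau$ small enough for the current triangle that these imply $x,x'\le2^{-j-2}$. The area of the triangle is then multiplied by $1-x-x'\ge1-2^{-j-1}$. It stays above half its initial value, a contradiction.
\end{proof}

\begin{lem}
\label{lem:steer-fs}
Let $2f<n\le(21f-3)/10$. An algorithm that converges in all fully synchronous executions with uninterrupted moves is steerable for
\[
n_A=n-2f,\qquad n_B=\lfloor f/2\rfloor,\qquad n_C=\lceil f/2\rceil.
\]
\end{lem}

\begin{proof}
Here $1\le n_A\le(f-3)/10$, so $n_A\le n_B\le n_C$ and $3n_C+6n_A\le n$.

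\emph{Pull.} Placing the Byzantine robots at $q$ puts at least $n_A+f=m$ robots there. Suppose that Pull fails for every $\alpha$. Take one correct robot at $p$ and $m-1$ at $q$, and reproduce the failing configurations as in Lemma~\ref{lem:steer-ss}, now activating all robots in every round. The robots at $q$ stay by Lemma~\ref{lem:stay}. The distance stays above half its initial value, a contradiction.

\emph{Push.} Suppose that Push fails for every $\alpha$. Put the groups $A,B,C$ at the vertices $v_1,v_2,v_3$ of a nondegenerate triangle. In round $j\ge1$, the Byzantine robots fill each vertex to $n_C$ robots. For each of the six ordered pairs $(v_i,v_l)$, they also put $n_A$ robots at a $\tau$-blocker of $(v_i,v_l,\nu)$, where $\nu$ points toward the third vertex. Any remaining robots go anywhere. As before, for small enough $\tau$ the new vertices are
\[
v_i'=v_i+\sum_{l\ne i}x_{il}(v_l-v_i),\qquad\text{with all }x_{il}\le\tau_j:=2^{-j-5}.
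\]
Set $x_{ii}=1-\sum_{l\ne i}x_{il}$. The area is multiplied by $|\det(x_{il})|$. Since $x_{ii}-\sum_{l\ne i}|x_{il}|\ge1-4\tau_j$, Gershgorin's theorem shows that all three eigenvalues have modulus at least $1-4\tau_j$. The factor is thus at least $1-12\tau_j\ge1-2^{-j-1}$. The area stays above half its initial value, a contradiction.
\end{proof}

\begin{lem}
\label{lem:ratchet}
A steerable algorithm has executions in which the distances between correct robots are unbounded, in each of the following settings:
\begin{enumerate}
\item[(i)] the $k$-bounded ATOM model with rigid moves, for some $k$;
\item[(ii)] the fully synchronous ATOM model, for any finite $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
A \emph{step} is a round in which one group is pulled or pushed and completes its move. In~(i) the other groups are not activated. In~(ii) they are activated and stopped as early as possible, so each \emph{drifts} by at most $\delta$ and remains at a single point. Set
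\[
J=\lceil6\pi/\alpha\rceil,\qquad\beta=\alpha^{2J}/200,\qquad T=J+2L+1,
\]
where $L$ is an integer with $(1-\alpha)^L\le\beta/2$. We describe a \emph{phase} of at most $T$ steps that preserves the condition $|c-a|\le|a-b|/2$ and multiplies $|a-b|$ by at least $1+\beta$. The execution repeats this phase. It starts with $c=a\ne b$, and in~(ii) with $|a-b|\ge T\delta/\beta$.

Let $a_0,b_0$ be the positions at the start of a phase, and rescale so that $|a_0-b_0|=1$. The total drift of each group during the phase is at most $\beta$.

\emph{Stage 1: $C$ turns around $B$.} Let $v_j$ be the vector $c-b$ after $j$ steps, so $1/2\le|v_0|\le3/2$ and $\ip{v_0}{a_0-b_0}>0$. Push $C$ repeatedly, with $\nu$ equal to $v_j/|v_j|$ turned counterclockwise by a right angle. Stop as soon as $|v_j|\ge3$ or $\ip{v_j}{a_0-b_0}\le0$. By induction, each push with $j<J$ satisfies
\[
\ip{v_{j+1}}{\nu}\ge2\alpha|v_j|-\beta\ge\alpha|v_j|,\qquad|v_{j+1}|\ge\alpha^{j+1}/2.
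\]
So $v_j$ turns counterclockwise by an angle $\psi_j\in(0,\pi)$ with $\psi_j\ge\sin\psi_j\ge\alpha|v_j|/|v_{j+1}|$.

The stage ends within $J$ steps. Otherwise $v_0,\dots,v_J$ lie in an open half-plane, so $\sum_{j<J}\psi_j<\pi$. But then $\prod_{j<J}\psi_j\ge\alpha^J|v_0|/|v_J|\ge\alpha^J/6$, and the inequality of arithmetic and geometric means gives $\sum_{j<J}\psi_j\ge J\alpha/6\ge\pi$.

When the stage ends,
\[
|v_j+b_0-a_0|\ge\min\Bigl(2,\sqrt{1+\alpha^{2J}/4}\Bigr)\ge1+20\beta.
\]
Let $a_1,c_1$ be the positions of $A,C$ at that time, and let $E=|c_1-a_1|$. Allowing for drift, $E\ge1+18\beta$ and $0<|b-c|\le E+1+2\beta\le2E$.

\emph{Stage 2: $B$ joins $C$.} Pull $B$ toward $C$ for $L$ steps, stopping early if they meet. Then $|b-c|\le2E(1-\alpha)^L+\beta\le2\beta E$. Allowing for drift, $B$ ends the phase within $4\beta E$ of $c_1$.

\emph{Stage 3: $C$ returns to $A$.} Now $|c-a|\le E+2\beta\le2E$. Pull $C$ toward $A$ in the same way, which gives $|c-a|\le2\beta E$. In~(i), if $a\ne c$, also pull $A$ toward $C$ once. This moves $A$ by at most $4\beta E$ and does not increase $|c-a|$. In both settings $A$ ends the phase within $4\beta E$ of $a_1$.

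At the end, $|a-b|\ge(1-8\beta)E\ge1+\beta$ and $|c-a|\le2\beta E\le|a-b|/2$, as required.

It remains to bound the scheduler in~(i). Every phase activates $C$ and $B$. It also activates $A$, unless $a=c$ in Stage~3. In that case we exchange the members of $A$ with $n_A$ members of $C$, which changes no position. The former members of $A$ are then activated in the first step of the next phase. So every correct robot is activated in any two consecutive phases, and the schedule is $3T$-bounded.
\end{proof}

\begin{thm}
\label{thm:plane}
Consider deterministic robots in the plane that are not given $\delta$ or any other common length, and whose frames may change at every Look.
\begin{enumerate}
\item[(a)] If $3f<n\le(17f-7)/5$, then no single algorithm converges in the $k$-bounded ATOM model for all $k$, even with rigid moves.
\item[(b)] In the same range, if moves are non-rigid, then no algorithm converges in the $1$-bounded ATOM model.
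\item[(c)] If $2f<n\le(21f-3)/10$ and moves are non-rigid, then no algorithm converges in the fully synchronous ATOM model.
\end{enumerate}
These ranges contain $n=3f+1$ for $f\ge6$, and $n=2f+1$ for $f\ge13$.
\end{thm}

\begin{proof}
Uninterrupted moves are allowed for every $\delta$. So an algorithm as in (a) or (b) is steerable by Lemma~\ref{lem:steer-ss}, and one as in (c) is steerable by Lemma~\ref{lem:steer-fs}. Lemma~\ref{lem:ratchet}(i) gives a contradiction for (a), and Lemma~\ref{lem:ratchet}(ii) gives one for (b) and (c).
\end{proof}

\section{Deterministic Convergence in Every Dimension}
\label{sec:algorithm}

From now on $d$ is arbitrary, and the robots know $k$ and $\delta\in(0,\infty]$. Our main algorithm uses the constants
\[
N=4\cdot10^6\,k,\qquad\theta=e^{-2N},\qquad\gamma=e^{-3N}.
\]

\begin{algorithm}[htbp]
\caption{Convergence under a $k$-bounded scheduler, for a robot at $p$}
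\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Definitions}:
\STATE A \emph{quorum ball} is a closed ball that contains at least $n-f$ robots of the snapshot.
\STATE A \emph{rim ball} is a quorum ball $B(c,r)$ with $(1-\theta)r\le|c-p|\le r$.
\STATE Given $r>0$, a pair $(u,\kappa)\in\R^d\times[0,1]$ is \emph{admissible} if $|u|\le3$ and every quorum ball $B(o,R)$ that contains $p$ satisfies
\begin{equation}
\label{eq:adm}
\ip{u}{o-p}\ \ge\ r-\kappa R-\frac3r\bigl(R^2-|o-p|^2\bigr).
\end{equation}
\STATE \textbf{Actions}:
\STATE 1. Select a rim ball $B(c,r)$ of least radius. If there is none, or if $r=0$, stay.
\STATE 2. Select an admissible pair $(u,\kappa)$ with least $\kappa$. If there is none, stay.
\STATE 3. Set $w=u+\kappa^2(c-p)/r$ and move to $p+\gamma\min(r,\delta)\,e^{-N\kappa}\,w$.
\end{algorithmic}
\end{algorithm}

Both minima in Algorithm~\ref{alg:main} are attained by compactness whenever there is a candidate. The definitions do not depend on the local frame. Ties are broken by any fixed rule in local coordinates, and the analysis holds for every choice.

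The idea is as follows. Any quorum ball with $p$ on its boundary might be the smallest ball around the correct robots, so the robot would like to move into all such balls. This is not always possible. The number $\kappa$ measures how far the best direction $u$ falls short, and the robot slows down exponentially with $\kappa$.

The analysis attaches one number $\kappa^*$ to each epoch. On average, the correct robots on the boundary move inward at a speed of order at least $e^{-N\kappa^*}$. A boundary robot may also be led outward. Thanks to the second term of $w$, however, the outward component of $w$ is at most about $4(\kappa-\kappa^*)_+$. Outward speeds are therefore $O(e^{-N\kappa^*}/N)$, which is too little to matter even if the scheduler repeats such moves $O(k)$ times.

Under full synchrony all robots see the same configuration, and a simpler rule suffices. A \emph{Weber point} minimizes the sum of the distances to the $n$ robots. Weber points are a classical tool for gathering (see, \emph{e.g.},~\cite{BDT12}), and they are known to resist the corruption of any minority of the points~\cite{LR91}. They form a single point or a segment.

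\begin{algorithm}[htbp]
\caption{Gathering under full synchrony, for a robot at $p$}
\label{alg:fsync}
\begin{algorithmic}
\STATE \textbf{Actions}:
\STATE 1. Let $c$ be the midpoint of the set of Weber points of the snapshot.
\STATE 2. Move toward $c$ by exactly $\min(|c-p|,\delta)$.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of Algorithm~\ref{alg:main}}

We first bound the distances travelled, and then prove the geometric fact that provides admissible pairs.

\begin{lem}
\label{lem:short}
A move computed from a Look at time $t$ has length at most $20\gamma\min(\rho(t),\delta)$. In particular, no move is interrupted.
\end{lem}

\begin{proof}
The smallest ball around the correct robots is a quorum ball that contains $p$. With $\rho=\rho(t)$, inequality~\eqref{eq:adm} for this ball gives $3\rho\ge r-\rho-3\rho^2/r$. Hence $r\le5\rho$. Moreover $|w|\le4$ and $20\gamma<1$.
\end{proof}

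The \emph{cycles of epoch $j$} are the cycles of correct robots that start before $t_{j+1}$ and end after $t_j$. Their Looks occur in the \emph{window} $[t_{j-1},t_{j+1}]$, where $t_{-1}=0$, because every correct robot performs a whole cycle in each epoch.

\begin{lem}
\label{lem:slow}
Let $\zeta=160k\gamma$. Under a $k$-bounded scheduler, each correct robot has at most $4k$ cycles of epoch $j$, and travels at most $\zeta\min(\rho_j,\delta)$ during that epoch.
\end{lem}

\begin{proof}
A robot whose cycle defines $t_{j+1}$ has only one Look in $[t_j,t_{j+1})$. In this interval, any other correct robot has at most $k$ Looks before that one, at most $k$ after it, and at most one at the same instant. With the cycle that may be pending at $t_j$, this makes at most $2k+2\le4k$ cycles.

We prove the second claim by induction on $j$. Let $M$ be the maximum of $\rho$ over the window. By Lemma~\ref{lem:short}, each correct robot travels at most $(\zeta/2)\min(M,\delta)$ in epoch $j$, so it suffices to show $M\le2\rho_j$. If the maximum is attained in epoch $j$, then $M\le\rho_j+\zeta M/2$. If it is attained in epoch $j-1$, the induction hypothesis gives $M\le(1+\zeta)\rho_{j-1}$ and $\rho_j\ge(1-\zeta)\rho_{j-1}$. In both cases $M\le2\rho_j$.
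\end{proof}

The next lemma is a relative of the ball inflation theorem of~\cite{MS26}, by which pairwise intersecting balls have a common point once their radii are multiplied by $\sqrt2$. We need a strictly better constant, and obtain it from the majority condition. The proof uses the variance identity familiar from Kirszbraun's extension theorem.

\begin{lem}
\label{lem:center}
Let $Y$ be a nonempty finite multiset in $\R^d$. There are $z\in\R^d$ and $\tau\ge0$ such that every ball $B(o,R)$ containing more than half of $Y$ satisfies
\[
|z-o|^2+\tfrac73\tau^2\le(R+\tau)^2.
\]
\end{lem}

\begin{proof}
Each ball confines $(z,\tau)$ to a compact subset of $\R^d\times[0,\infty)$. So it suffices to treat finitely many balls $B(o_i,R_i)$. Let $(z,\tau)\in\R^{d+1}$ minimize the maximum of the convex functions
\[
F_i(z,\tau)=|z-o_i|^2+\tfrac43\tau^2-2\tau R_i-R_i^2.
\]
We must show that the minimum value $F$ is at most $0$ and that $\tau\ge0$. Zero is a convex combination of the gradients of those $F_i$ that equal $F$ at $(z,\tau)$. Let $\mu_i$ be its coefficients, and let $\bar R=\sum_i\mu_iR_i$. Then $z=\sum_i\mu_io_i$ and $\tau=\frac34\bar R\ge0$. Therefore
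\[
F=\sum_i\mu_iF_i(z,\tau)=\frac12\sum_{i,l}\mu_i\mu_l\bigl(|o_i-o_l|^2-R_i^2-R_l^2\bigr)-\frac34\bar R^2.
\]
By averaging over $Y$, there is $y\in Y$ such that the set $I$ of indices of the balls containing $y$ satisfies $S:=\sum_{i\in I}\mu_iR_i\ge\bar R/2$. The pairs in $I\times I$ contribute at most $0$ to the double sum, since
\[
\sum_{i,l\in I}\mu_i\mu_l|o_i-o_l|^2=\sum_{i,l\in I}\mu_i\mu_l\bigl(|o_i-y|^2+|o_l-y|^2\bigr)-2\Bigl|\sum_{i\in I}\mu_i(o_i-y)\Bigr|^2.
\]
Any two of the balls intersect, so every other pair satisfies $|o_i-o_l|^2-R_i^2-R_l^2\le2R_iR_l$. Hence $F\le\bar R^2-S^2-\frac34\bar R^2\le0$.
\end{proof}

\subsection{Gathering with Algorithm~\ref{alg:fsync} in the fully synchronous ATOM model}

\begin{thm}
\label{thm:fsync}
Let $d\ge1$ and $n>2f$, and suppose that the robots know $\delta$ or have rigid moves. In the fully synchronous ATOM model, Algorithm~\ref{alg:fsync} brings all correct robots to one point within $1+4n^2\rho_0^2/\delta^2$ rounds, and they stay there.
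\end{thm}

\begin{proof}
Let $U_1,\dots,U_\ell$ be the positions of the correct robots, where $\ell>n/2$. They all compute the same point $c$, and no move is interrupted. If they are all within $\delta$ of $c$, they gather in this round. A point holding more than half of the robots is the unique Weber point, by the triangle inequality, so they never move again.

We show that in any other round $\Phi=\sum_{i<l}|U_i-U_l|^2$ decreases by at least $\delta^2/4$. Since initially $\Phi\le n^2\rho_0^2$, this proves the theorem. The displacement $s_i$ of robot $i$ is the projection of $c-U_i$ onto the convex set $B(0,\delta)$. Thus $\ip{U_l-U_i}{s_i-s_l}\ge|s_i-s_l|^2$, and $\Phi$ decreases by at least $\sum_{i<l}|s_i-s_l|^2$.

Some $s_i$ has length $\delta$. If another has length at most $\delta/2$, we are done. Otherwise let $g_i=s_i/|s_i|$, the unit vector from $U_i$ toward $c$. Because $c$ is a Weber point, $\sum_ig_i$ is cancelled by $n-\ell\le\ell-1$ vectors of length at most $1$, one for each Byzantine robot. Therefore
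\[
\sum_{i<l}|s_i-s_l|^2\ge\sum_{i<l}|s_i|\,|s_l|\,|g_i-g_l|^2\ge\frac{\delta^2}4\Bigl(\ell^2-\Bigl|\sum_ig_i\Bigr|^2\Bigr)\ge\frac{\delta^2}4.\qedhere
\]
\end{proof}

\subsection{Correctness of Algorithm~\ref{alg:main} in the $k$-bounded CORDA model}

Let $n>3f$. We fix an epoch $j$ with $\rho_j>0$, and measure all moves against the smallest ball around the correct robots at the \emph{end} of that epoch.

\paragraph{Normalization}
Let $y_i$ be the position of correct robot $i$ at time $t_{j+1}$, and let $\eta=3\zeta\min(\rho_{j+1},\delta)$. Lemma~\ref{lem:slow} gives $\rho_{j-1},\rho_j\le\frac32\rho_{j+1}$, where $\rho_{-1}=\rho_0$. By the same lemma, robot $i$ stays within $\eta$ of $y_i$ throughout the window.

Take the center of the smallest ball around the $y_i$ as origin. Rescale all lengths, including $\delta$, so that $\rho_{j+1}+\eta=1$, and set $s=\min(1,\delta)$. Then
\begin{equation}
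\label{eq:eta}
0<\eta\le480k\gamma s\le\theta s/25.
\end{equation}
Choose weights $\lambda_i\ge0$ of sum $1$ such that $\sum_i\lambda_iy_i=0$, and $|y_i|=1-\eta$ whenever $\lambda_i>0$. The robots with $\lambda_i>0$ are the \emph{boundary robots}.

The unit ball contains all correct robots throughout the window. The position $p$ of a boundary robot in the window satisfies
\begin{equation}
\label{eq:boundary}
1-2\eta\le|p|\le1,\qquad\text{and so}\qquad0\le1-|p|^2\le4\eta.
\end{equation}
The unit ball is thus a rim ball for this robot, and the radius that it selects satisfies $r\le1$.

\paragraph{Guides}
Call $B(o,R)$ \emph{heavy} if $B(o,R+\eta)$ contains more than half of the points $y_i$. There are more than $2f$ correct robots, and a quorum ball misses at most $f$ of them. So every quorum ball of every snapshot taken in the window is heavy. This is the only use of the assumption $n>3f$.

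A \emph{guide} is a triple $(z,a,q)$ with $z\in\R^d$, $a>0$ and $q\ge0$ such that
\begin{equation}
\label{eq:guide}
|z-o|^2+q\le(R+a)^2\qquad\text{for every heavy ball }B(o,R).
\end{equation}
Its \emph{height} is $H=1+|z|^2+q-a^2$. We consider the following finite list of guides.
\begin{itemize}
\item The triple $(z,\tau+\eta,\frac73\tau^2)$, where $z$ and $\tau$ come from Lemma~\ref{lem:center} applied to the $y_i$.
\item The triple $(c,r+2\eta,0)$, for each rim ball $B(c,r)$ selected in a cycle of the epoch. This is a guide because any two heavy balls meet after both radii are increased by $\eta$.
\end{itemize}
The first guide has height at least $1+\frac73\tau^2-(\tau+\eta)^2>\frac{16}7(\tau+\eta)$. Indeed, the difference of the two sides is a quadratic in $\tau$ with leading coefficient $\frac43$, whose discriminant is negative for $\eta\le10^{-3}$.

Among the listed guides of positive height, fix one that minimizes $2a/H$. From now on $(z,a,q)$ and $H$ refer to this guide, and
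\[
\kappa^*=2a/H\in(0,7/8].
\]
Every rim ball $B(c,r)$ selected in a cycle of the epoch satisfies
\begin{equation}
\label{eq:minimal}
1+|c|^2-(r+2\eta)^2\le2(r+2\eta)/\kappa^*.
\end{equation}
This holds by minimality if the left side is positive, and trivially otherwise. Finally, $a\le H/2$ gives $1+|z|^2\le H+H^2/4$. Using also $H-1\le H^2/4$, we obtain
\begin{equation}
\label{eq:H}
H\ge\tfrac45,\qquad|z|\le H/\sqrt2\le\tfrac34H.
\end{equation}

The next lemma is the key estimate. Up to small errors, a boundary robot can be led outward only if its value $\kappa$ exceeds $\kappa^*$, and only in proportion to the excess.

\begin{lem}
\label{lem:inward}
Suppose that a boundary robot $i$ reaches Action~3 in a cycle of the epoch. Then
\[
\ip{w}{-y_i}\ \ge\ \frac{(r-\kappa)_+^2}{r}-4(\kappa-\kappa^*)_+-\theta-\frac{25\eta}r.
\]
\end{lem}

\begin{proof}
Let $p$ be its position at the Look. Since $|w|\le4$, $|p-y_i|\le\eta$ and $r\le1$, it suffices to prove the bound for $\ip{w}{-p}$ with $21$ in place of $25$. Applying~\eqref{eq:adm} to the unit ball and using~\eqref{eq:boundary}, we get
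\begin{equation}
\label{eq:u}
\ip{u}{-p}\ge r-\kappa-12\eta/r.
\end{equation}

\emph{Case $\kappa>2\kappa^*$.} The second term of $w$ has length at most $\kappa^2\le\kappa$. Hence $\ip{w}{-p}\ge r-2\kappa-12\eta/r$. The claim follows from $r\ge(r-\kappa)_+^2/r$ and $2\kappa\le4(\kappa-\kappa^*)$.

\emph{Case $\kappa\le2\kappa^*$.} We have $2\ip{c-p}{-p}=|c-p|^2+|p|^2-|c|^2$. The rim condition gives $|c-p|^2\ge(1-2\theta)r^2$. Bound $|p|^2$ by~\eqref{eq:boundary} and $|c|^2$ by~\eqref{eq:minimal}, noting that $(r+2\eta)^2\le r^2+6\eta$. This yields
\[
\ip{c-p}{-p}\ge1-\frac{r+2\eta}{\kappa^*}-\theta r^2-5\eta.
\]
Multiply by $\kappa^2/r$ and add~\eqref{eq:u}. Since $\kappa,r\le1$ and $\kappa^2/\kappa^*\le2$, we obtain
\[
\ip{w}{-p}\ge r-\kappa+\frac{\kappa^2}r-\frac{\kappa^2}{\kappa^*}-\theta-\frac{21\eta}r
=\frac{(r-\kappa)^2}r-\frac{\kappa}{\kappa^*}(\kappa-\kappa^*)-\theta-\frac{21\eta}r.
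\]
The claim follows from $0\le\kappa/\kappa^*\le2$.
\end{proof}

We now show that enough boundary robots move inward quickly. Define
\begin{equation}
\label{eq:h}
h(p)=|z-p|^2+q-a^2=H-(1-|p|^2)-2\ip{z}{p}.
\end{equation}
For each boundary robot $i$, fix one cycle that lies entirely within the epoch, and call it the \emph{full cycle} of $i$. Let $p_i$ be the position of $i$ at the Look of this cycle, and let $X_i=h(p_i)/H$.

\begin{lem}
\label{lem:progress}
If $X_i\ge15/16$, then robot $i$ reaches Action~3 in its full cycle, with $\kappa\le\kappa^*/X_i$ and $r-\kappa\ge1/60$.
\end{lem}

\begin{proof}
Write $p=p_i$ and $h=h(p)$. By~\eqref{eq:H} we have $h\ge3/4$. Also $2a/h=\kappa^*/X_i\le14/15$.

The selected rim ball $B(c,r)$ is heavy and contains $p$. By~\eqref{eq:guide} and the triangle inequality, $\sqrt{|z-p|^2+q}\le2r+a$. So $h\le4r^2+4ra\le4r^2+2rh$. If $r<1/4$, this would give $h<1/2$. Hence $1/4\le r\le1$.

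We claim that the pair
\[
u_0=\frac{2r(z-p)}h,\qquad\kappa_0=\frac{2ar}h=\frac{r\kappa^*}{X_i}\le\frac{14}{15}\,r
\]
is admissible. From $|z-p|^2\le h+a^2\le h+h^2/4$ we get $|u_0|^2\le4/h+1<9$. Let $B(o,R)$ be a quorum ball that contains $p$. It is heavy, and expanding $|z-o|^2$ around $p$ in~\eqref{eq:guide} gives
\[
2\ip{z-p}{o-p}\ge h-2aR-\bigl(R^2-|o-p|^2\bigr).
\]
Multiplying by $r/h$ gives~\eqref{eq:adm}, because $r/h\le3/r$ and $R^2-|o-p|^2\ge0$.

So the robot reaches Action~3 with $\kappa\le\kappa_0$. It follows that $\kappa\le\kappa^*/X_i$ and $r-\kappa\ge r/15\ge1/60$.
\end{proof}

\begin{lem}
\label{lem:average}
The sum of $\lambda_ie^{-N\kappa^*/X_i}$ over the boundary robots with $X_i\ge15/16$ is at least $e^{-N\kappa^*}/50$.
\end{lem}

\begin{proof}
By~\eqref{eq:boundary}, \eqref{eq:H} and~\eqref{eq:h}, we have $1-2\ip{z}{y_i}/H-7\eta\le X_i\le5/2$. Since $\sum_i\lambda_iy_i=0$, it follows that $\sum_i\lambda_iX_i\ge1-7\eta$.

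Let $M=N\kappa^*$. Define $\varphi(X)=e^{M-M/X}$ for $X\ge15/16$, and $\varphi(X)=0$ otherwise. We claim that
\[
\varphi(X)\ge\frac{1+(M+16)(X-1)}{25}\qquad\text{for all }X\le5/2.
\]
\begin{itemize}
\item If $X\le1-1/(M+16)$, the right side is at most $0$.
\item If $1-1/(M+16)<X\le1$, then $X\ge15/16$ and $M-M/X\ge-1$. So $\varphi(X)\ge1/e$, while the right side is at most $1/25$.
\item If $1<X\le5/2$, then $\varphi(X)\ge1+M(X-1)/X\ge1+\frac25M(X-1)$, while the right side is at most $1+\frac1{25}M(X-1)$.
\end{itemize}
Averaging gives $\sum_i\lambda_i\varphi(X_i)\ge(1-7\eta(N+16))/25\ge1/50$, by~\eqref{eq:eta}. Multiplying by $e^{-M}$ proves the lemma.
\end{proof}

\begin{lem}
\label{lem:shrinking}
In every epoch, $\rho_{j+1}\le\rho_j-e^{-5N}\min(\rho_j,\delta)$.
\end{lem}

\begin{proof}
If $\rho_j=0$, this follows from Lemma~\ref{lem:slow}. Otherwise we use the normalization above, which does not affect the claim.

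Let $D=\gamma\min(r,\delta)e^{-N\kappa}w$ be a move computed by a boundary robot $i$ in a cycle of the epoch. Since $r\le1$, we have $rs\le\min(r,\delta)\le\min(r,s)$. Lemma~\ref{lem:inward} and~\eqref{eq:eta} then give
\[
\ip{D}{-y_i}\ge\gamma s\Bigl(e^{-N\kappa}(r-\kappa)_+^2-4e^{-N\kappa}(\kappa-\kappa^*)_+-2\theta\Bigr).
\]
For $x\ge0$ we have $xe^{-Nx}\le1/(eN)$. So the two subtracted terms add up to at most $(4/(eN)+2e^{-N})e^{-N\kappa^*}\le(2/N)e^{-N\kappa^*}$. Thus
\begin{equation}
\label{eq:move}
\ip{D}{-y_i}\ge\gamma s\Bigl(e^{-N\kappa}(r-\kappa)_+^2-\frac2Ne^{-N\kappa^*}\Bigr).
\end{equation}

Let $x_i$ be the position of robot $i$ at time $t_j$, and let $\Delta_i=y_i-x_i$. By Lemma~\ref{lem:slow}, $\Delta_i$ is a sum of at most $4k$ computed moves, each multiplied by a coefficient in $[0,1]$. The coefficients account for cycles that overlap an end of the epoch. The move of the full cycle has coefficient $1$, by Lemma~\ref{lem:short}.

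We keep the first term of~\eqref{eq:move} only for the full cycles with $X_i\ge15/16$, and charge the second term to every cycle. Lemmas~\ref{lem:progress} and~\ref{lem:average} give
\[
G:=\sum_i\lambda_i\ip{\Delta_i}{-y_i}\ \ge\ \gamma s\,e^{-N\kappa^*}\Bigl(\frac1{60^2\cdot50}-\frac{8k}N\Bigr)\ \ge\ 3\cdot10^{-6}\,\gamma s\,e^{-N}\ \ge\ e^{-5N}s.
\]

The weighted variance of the points $x_i$ is at most $\rho_j^2$. Since $\sum_i\lambda_iy_i=0$, this gives
\begin{align*}
\rho_j^2&\ge\sum_i\lambda_i|x_i|^2-\Bigl|\sum_i\lambda_ix_i\Bigr|^2\\
&=\rho_{j+1}^2+2G+\sum_i\lambda_i|\Delta_i|^2-\Bigl|\sum_i\lambda_i\Delta_i\Bigr|^2\ \ge\ \rho_{j+1}^2+2G.
\end{align*}
Both radii are at most $1$. Hence $\rho_j-\rho_{j+1}\ge G\ge e^{-5N}s\ge e^{-5N}\min(\rho_j,\delta)$.
\end{proof}

Lemmas~\ref{lem:slow} and~\ref{lem:shrinking} are the two hypotheses of Lemma~\ref{lem:sufficient}, with $\xi=e^{-5N}$. This proves our main result, whose bound on $n$ is optimal by Lemma~\ref{lem:basic}.

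\begin{thm}
\label{thm:main}
Let $d\ge1$, $k\ge1$ and $n>3f$. Suppose that the robots know $k$, and that they know $\delta$ or have rigid moves. Then Algorithm~\ref{alg:main} converges in $\R^d$ in the CORDA model under every $k$-bounded scheduler. For $0<\epsilon<\rho_0$, the radius of the correct robots satisfies $\rho_j\le\epsilon$ whenever
\[
j\ \ge\ 2+e^{5N}\Bigl(\frac{\rho_0}{\delta}+\ln\frac{\rho_0}{\epsilon}\Bigr),\qquad\text{where }N=4\cdot10^6\,k.
\]
\end{thm}

\begin{note}
With rigid moves, Algorithm~\ref{alg:main} uses no unit of length. In the plane with $n=3f+1$ and $f\ge6$, there is therefore a convergent algorithm for each $k$, while by Theorem~\ref{thm:plane}(a) no algorithm works for all $k$. On the line, the single algorithm of~\cite{BPT09a} does.
\end{note}

\section{Concluding remarks}
\label{sec:conclusion}

When robots know the bounds $k$ and $\delta$ that constrain the scheduler, the dimension has no effect on the number of Byzantine robots that they can tolerate. The exact conditions are $n>2f$ under full synchrony and $n>3f$ under bounded scheduling, and for $d\ge2$ only non-cautious algorithms attain them. Without that knowledge, the plane is strictly harder than the line. Three questions remain.
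\begin{enumerate}
\item What are the exact thresholds in dimension $d\ge2$ when $k$ or $\delta$ is unknown? We do not claim that the constants $3.4$ and $2.1$ in Theorem~\ref{thm:plane} are tight.
\item Does Theorem~\ref{thm:plane} still hold if each robot keeps the same private frame forever? Our algorithms work in that model too, but the proof of this lower bound changes the frames.
\item Can the convergence time at $n=3f+1$ be made polynomial in $k$, with a local computation that is polynomial in $n$ and $d$? We prove neither for Algorithm~\ref{alg:main}.
\end{enumerate}

\end{document}
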